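# Channel Capacity Sets the Error Floor of Hierarchical Federated Pruning with Nested Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning (HFL) with pruning, a server averages each weight over the children that trained it. The convergence bound of Liu, Wang, Deng and Nallanathan needs every edge server to receive every weight, and it does not show what the hierarchy costs. We determine this cost for every aggregation tree and smooth non-convex losses. We assume that the masks are nested, are refreshed once per global round, and leave at least one device unpruned. The aggregation coefficients then define a channel from weights to devices. For IID data, the worst-case floor of the squared gradient norm at vanishing learning rate is $L^2D^2\rho\,(C+O(\ln(C+2)))^2/\pi^2$. Here $L$ is the smoothness constant, $\rho D^2$ bounds the pruning noise, and $C$ is the largest Shannon capacity of the channel over the pruning ratios. For non-IID data without pruning noise, the floor is given exactly by the order-two capacity. A recursion on the tree gives both capacities in closed form. On a complete binary tree with $N$ devices, pruning noise is amplified by $(1+o(1))(\pi^{-1}\ln(5/4)\log_2N)^2$, and the squared deviation of local gradients from the target gradient by $N^{\log_2(4/3)}$.

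## I. Introduction

Federated learning over wireless networks is limited by the processors and uplinks of the devices. Hierarchical aggregation moves the servers closer to the devices, and pruning reduces the model that each device trains. Liu *et al.* [1] combined the two. They bounded the average squared gradient norm, and allocated bandwidth to minimize the pruning term of their bound. That term is proportional to $\sum_n\rho_n/\Gamma^*$, where $\rho_n$ is the pruning ratio of device $n$ and $\Gamma^*$ is the least number of devices in a cell that train any one weight. Part of it remains as the learning rate tends to zero, so it is an error floor.

However, this bound says little about the hierarchy. It has no term for the number of edge servers or tiers. It also becomes infinite once a single cell omits a single weight. If all devices prune by the same importance ranking, this happens whenever some cell has no device that can train the full model.

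We therefore ask for the true floor on a given aggregation tree. Throughout, the masks are nested, are fixed within a global round, and leave at least one device unpruned. Our contributions are as follows.

- We associate a channel with the aggregation rule. Its Shannon capacity bounds the effect of pruning noise, and its order-two capacity bounds the effect of data heterogeneity. The first bound rests on a new maximal inequality.
- We construct smooth losses on which the algorithm stalls. In the worst case over pruning ratios, they match the pruning bound with its leading constant and the heterogeneity bound exactly.
- We compute both worst-case capacities for every tree. On trees with constant fan-in at each tier, the capacities of the tiers add.
- When servers have no minimum coverage requirement, we show that no tree has smaller capacities than a single server. For $N$ devices and depth $h\le\ln N$, the worst tree amplifies pruning noise by $\Theta(h^2\ln^2(e\ln N/h))$. Forwarding coverage counts removes the dependence on the tree.

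Section II reviews earlier work and Section III gives the model. Section IV presents the upper and lower bounds, and Section V evaluates them. Section VI gives numerical values and Section VII concludes. The longer proofs are in the appendices.

## II. Related Works

### A. Federated Learning with Submodels

Nested submodels are used in HeteroFL [2], FjORD [3] and FIARSE [4]. Zhou *et al.* [5] introduced the minimum coverage index and proved a floor with the factor $N/\Gamma^*$ for one server and arbitrary masks. The bound in [4] has a factor $N$ under different assumptions. Shulgin and Richtárik [6] computed an irreducible bias for quadratic losses with permutation sketches, and Deng *et al.* [7] analyzed random and rolling masks. With static nested masks, some weights are never trained unless one device is unpruned [8]. These works concern a single server.

### B. Pruning in Hierarchical Networks

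The closest work is [1]. Pervej *et al.* [9] treated several tiers with fixed averaging coefficients and bounded the masked gradients, whereas we bound the full gradient. Fang *et al.* [10] partitioned the model among cells. We know of no earlier lower bound that depends on the aggregation tree.

### C. Maximal Inequalities and Capacity

The Rademacher–Menshov inequality bounds the largest partial sum of an orthogonal series with a factor $\log N$. For Cesàro means, the Menshov–Kaczmarz factor is $\log\log N$ [11]. Lemma 1 below recovers both orders. Hilbert-matrix examples are classical in this subject, and the constant $1/\pi$ is known for triangular truncation [12]. Our auxiliary measure is in the spirit of majorizing measures [13]. The one-server Shannon capacity in Section V is Ryabko's minimax redundancy for monotone sources [14]. To our knowledge, the capacity form of the maximal inequality, its converse, and the tree recursions are new.

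## III. System Model

The network is a rooted tree whose $N$ leaves are devices and whose internal nodes are servers. The root is the cloud. All leaves have depth $h$, which can be arranged by inserting servers with one child. The network of [1] has $h=2$. The model has $W$ weights, device $n$ has loss $F_n$, and $F$ is the target loss.

### A. Model Pruning

At the start of global round $q$, the weights are ranked by importance. The ranking is common to all devices and may depend on the whole past. Magnitude pruning of the global model has this form. So does the update-based score of [1] if one score is shared by all devices.

The mask $m_n$ removes the $\rho_nW$ least important weights. The ratios are deterministic, may change between global rounds, and are at most a fixed rational $\rho\in(0,1)$. We call $x=(x_n)$, with $x_n=\rho_n/\rho$, the *profile*, and require $\min_nx_n=0$. Bandwidth and latency constraints affect learning only through the profile.

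If $r$ weights are less important than weight $j$, its *level* is $z_j=\min\{1,r/(\rho W)\}$. Device $n$ holds the weights of level $z$ exactly when $x_n\le z$. A server holds a weight if one of its children does. Let $c_v(z)$ be the number of children of server $v$ that hold level $z$.

Each server has a *quorum* $\Gamma_v\ge1$, no larger than its number of children. A profile is *admissible* if $c_v(z)$ is always either zero or at least $\Gamma_v$. Quorums equal to one impose no restriction. The coverage condition of [1] corresponds to quorum $\Gamma^*$ at each of the $K$ edge servers and quorum $K$ at the cloud.

### B. Learning Process in HFL

When a device is called, it takes $T$ masked stochastic gradient steps with learning rate $\eta$. When a server at depth $d$ is called, it repeats the following $E_d$ times: it sends each child the weights that the child holds, calls its children, and replaces each of its weights by the mean over the children holding it. A global round is one call of the cloud, with $E_0=1$.

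Under the coverage condition of [1], this is the algorithm of [1] with masks refreshed once per global round.

### C. Aggregation Channel

Each device takes $S=T\prod_dE_d$ steps in a global round. Let $g_{n,s}$ be its stochastic gradient at its local model $w_{n,s}$. Induction on the tree gives

$$
w^{q+1}=w^q-\eta\sum_{s=1}^S\sum_{n=1}^NA_ng_{n,s},\qquad A_n=\operatorname{diag}\big(p_{z_j}(n)\big)_{j=1}^W,\tag{1}
$$

where

$$
p_z(n)=\mathbf 1\{x_n\le z\}\prod_{v\text{ ancestor of }n}\frac1{c_v(z)}.\tag{2}
$$

Each $p_z$ is a probability vector, so $\sum_nA_n=I$. Also, $p_z(n)$ is nonincreasing in $z$ on $[x_n,1]$. We call this property *dilution*.

The *aggregation channel* takes a level $Z\in[0,1]$ and outputs a device $X\sim p_Z$. We use its mutual information in nats and Sibson's information of order two [15]:

$$
I_1=I(Z;X),\qquad I_2=2\ln\sum_n\sqrt{\mathbb E\,p_Z(n)^2}.\tag{3}
$$

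For $k=1,2$, let $I_k(x)$ be the value for uniform $Z$, and let the capacity $C_k(x)$ be the maximum over all laws of $Z$.

## IV. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

We use the assumptions of [1], extended to non-IID data.

**Assumption 1.** (Smoothness) $F$ is bounded below and $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** (Pruning noise) $\mathbb E\|w^q-m_n\odot w^q\|^2\le\rho_nD^2$ in every global round.

**Assumption 3.** (Stochastic gradients) Given the past, $g_{n,s}$ has mean $\nabla F_n(w_{n,s})$. Moreover, $\mathbb E\|g_{n,s}\|^2\le\phi^2$.

**Assumption 4.** (Heterogeneity) $\|\nabla F_n-\nabla F\|\le\zeta$ everywhere. IID data correspond to $\zeta=0$.

Define

$$
\kappa(C)=\frac{C+16\ln(C+10)}{\pi}.
$$

Superscript $j$ denotes a coordinate. The following inequality is the main technical step.

**Lemma 1:** Let $p_1,\dots,p_m$ be the rows of a channel with Shannon capacity at most $C$. Suppose that $p_i$ is supported on $\{1,\dots,i\}$ and that $p_{i+1}(n)\le p_i(n)$ for $n\le i$. Let $y_0=0,y_1,\dots,y_m\in\mathbb R^W$ and $0=t_0\le\dots\le t_m$ satisfy $\|y_n-y_{n'}\|^2\le|t_n-t_{n'}|$. Then

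$$
\sum_{j=1}^W\max_i\Big|\sum_np_i(n)y_n^j\Big|^2\le\kappa(C)^2\,t_m.\tag{4}
$$

*Proof:* See Appendix A.

**Theorem 1:** Let Assumptions 1–4 hold and let $\gamma=\eta S\le1/(2L)$. If the profile of every round has $C_1(x)\le\bar C_1$ and $C_2(x)\le\bar C_2$, then

$$
\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(w^q)\|^2\le\frac{2(F(w^1)-\inf F)}{\gamma Q}+2L\eta N\phi^2+\Big(LD\sqrt\rho\,\kappa(\bar C_1)+\zeta e^{\bar C_2/2}+\gamma LN\phi\Big)^2.\tag{5}
$$

*Proof:* See Appendix B.

### B. Problem Formulation

Fix the tree, the quorums, $T$, the $E_d$, and $L,D,\zeta,\rho$. An *instance* specifies $W$, the losses, the stochastic gradients, the initial model, and a pruning policy with admissible profiles. It must satisfy Assumptions 1–4, with some finite $\phi$, for all small $\eta$. The *error floor* is

$$
\mathcal F=\sup_{\text{instances}}\ \limsup_{\eta\to0}\ \limsup_{Q\to\infty}\ \frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(w^q)\|^2.\tag{6}
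$$

No analysis of this algorithm under these assumptions can give a smaller residual term.

**Theorem 2:** For every admissible rational profile $x$,

$$
\sqrt{\mathcal F}\ge\max\Big\{\frac{LD\sqrt\rho}{\pi}\,I_1(x),\ \zeta e^{I_2(x)/2}\Big\}.\tag{7}
$$

This holds already for instances with exact gradients and fixed masks of profile $x$, in which the global model never moves.

*Proof:* See Appendix C.

*Remark 1:* Suppose the cloud takes the plain mean of its children, as in [1], with untrained weights returned unchanged. This only rescales each coordinate of the update. The examples remain fixed points, so (7) holds for that rule too.

## V. Closed-Form Capacities and Optimal Aggregation

### A. Closed-Form Capacities

Let $a_j=(j-1)^{j-1}/j^j$, so that $a_1=1$, $a_2=1/4$ and $a_3=4/27$. Give every device the values $U=V=1$. At a server with $b$ children and quorum $\Gamma$, sort the children's values separately as $U_1\ge\dots\ge U_b$ and $V_1\ge\dots\ge V_b$, and set

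$$
U=\Big(\prod_{j\le\Gamma}U_j\Big)^{1/\Gamma}+\sum_{j>\Gamma}a_jU_j,\qquad
V=\Big(\frac1\Gamma\sum_{j\le\Gamma}\sqrt{V_j}\Big)^2+\sum_{j>\Gamma}\frac{V_j}{2j-1}.\tag{8}
$$

For quorum one, these are $U=\sum_ja_jU_j$ and $V=\sum_jV_j/(2j-1)$. From now on, $U$ and $V$ denote the values at the root.

**Theorem 3:** With maxima taken over admissible real profiles,

$$
\max_xI_1(x)=\max_xC_1(x)=\ln U,\qquad\max_xI_2(x)=\max_xC_2(x)=\ln V.
$$

*Proof:* See Appendix D.

The upper and lower bounds now meet.

**Theorem 4:** For every tree and all quorums,

$$
\max\Big\{\frac{LD\sqrt\rho}{\pi}\ln U,\ \zeta\sqrt V\Big\}\le\sqrt{\mathcal F}\le\frac{LD\sqrt\rho}{\pi}\Big(\ln U+16\ln(\ln U+10)\Big)+\zeta\sqrt V.\tag{9}
$$

In particular, for $\zeta=0$ we have $\mathcal F=(1+o(1))L^2D^2\rho(\ln U)^2/\pi^2$ as $U\to\infty$. For $D=0$ we have $\mathcal F=\zeta^2V$.

*Proof:* Theorems 1 and 3 give the upper bound. For each lower bound, take a maximizing profile from Theorem 3 and round its entries down to multiples of $1/m$. Rounding preserves weak order, ties and zeros, and hence admissibility. It changes $p_z$ only on a set of measure at most $N/m$, so $I_1$ and $I_2$ converge as $m\to\infty$. Now apply Theorem 2. ∎

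*Remark 2:* Assumption 4 allows any target $F$, such as a population loss. If $F$ must be the mean of the $F_n$, then (9) holds with $\zeta(\sqrt V-1)/\sqrt2$ in place of $\zeta\sqrt V$ on the left. Appendix C proves this.

### B. Cost of the Hierarchy

Since $a_j=\exp(-1-\int_{j-1}^j\ln t\,dt)$, the sequence $a_j$ decreases, and Jensen's inequality gives

$$
\frac{c}{j-1/2}\le a_j\le c\ln\frac j{j-1}\qquad(j\ge2)\tag{10}
$$

with $c=1/e$. The sequence $1/(2j-1)$ satisfies the same bounds with $c=1/2$. A *star*, meaning one server with $b$ devices and quorum one, therefore has

$$
U_b^\star=\sum_{j\le b}a_j=\frac{\ln b}{e}+O(1),\qquad V_b^\star=\sum_{j\le b}\frac1{2j-1}=\frac{\ln b}{2}+O(1).
$$

If all quorums are one and every server at depth $d$ has $b_d$ children, then (8) gives $U=\prod_dU^\star_{b_d}$ and $V=\prod_dV^\star_{b_d}$. Thus the capacities of the tiers add. Table I lists the consequences of Theorem 4.

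**Table I. Error floors to leading order**

| Network | $\mathcal F/(L^2D^2\rho)$ for $\zeta=0$ | $\mathcal F/\zeta^2$ for $D=0$ |
|---|---|---|
| $K$ cells of $b$ devices, coverage as in [1], $b/\Gamma^*\to\infty$ | $\pi^{-2}(\ln\ln(b/\Gamma^*))^2$ | $\frac12\ln(b/\Gamma^*)$ |
| $K$ cells of $b$ devices, quorums one, $K,b\to\infty$ | $\pi^{-2}(\ln\ln K+\ln\ln b)^2$ | $\frac14\ln K\,\ln b$ |
| Complete binary tree, quorums one, $N\to\infty$ | $\pi^{-2}(\ln\frac54\cdot\log_2N)^2$ | $N^{\log_2(4/3)}$ |

*Remark 3:* The first row shows how far the factor $b/\Gamma^*$ of [1] can be improved for nested masks. The other rows lie outside the scope of [1]. For $K=b$, two tiers asymptotically quadruple the pruning floor of a star with the same devices.

**Theorem 5:** Let all quorums be one.

(a) Every tree with $N$ devices has $U\ge U_N^\star$ and $V\ge V_N^\star$.

(b) For $1\le h\le\ln N$, the maximum of $U$ over trees with $N$ devices and depth $h$ satisfies

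$$
\Big(\max\Big\{\frac54,\frac{\ln N}{eh}\Big\}\Big)^h\le\max U\le\Big(\frac{e\ln N}{h}\Big)^h,
$$

and the same bounds hold for $\max V$. Hence the largest IID floor among these trees is $\Theta\big(L^2D^2\rho\,h^2\ln^2(e\ln N/h)\big)$.

*Proof:* See Appendix E.

*Remark 4:* Any tree can attain the values of the star. For each weight, let every server average its children in proportion to the number of devices below them that hold it. These counts are determined by the pruning ratios. Then $p_z$ is uniform on the holders, as in a star. The proofs of Theorems 1 and 2 use only convex averaging, (1) and dilution. So with quorums one, (9) holds for this rule with $U_N^\star$ and $V_N^\star$.

## VI. Numerical Results

Table II evaluates (8) for 4096 devices, constant fan-in and quorums one. These are worst-case values from the formulas, not training experiments.

**Table II. Effect of depth for 4096 devices**

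| Depth | 1 | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|---|
| Fan-in | 4096 | 64 | 16 | 8 | 4 | 2 |
| $\ln U$ | 1.40 | 1.85 | 2.10 | 2.26 | 2.45 | 2.68 |
| $V$ | 5.14 | 9.37 | 13.28 | 16.71 | 22.18 | 31.57 |

The heterogeneity floor $\zeta^2V$ grows about sixfold across the table. The pruning factor $\kappa(\ln U)^2$ stays below 191, compared with $N=4096$. At these sizes the logarithmic correction dominates $\kappa$, so the constant $1/\pi$ is sharp only asymptotically.

## VII. Conclusions

For nested masks, two capacities of the aggregation channel govern the worst-case error floor of hierarchical pruning, and both can be computed by one pass over the tree. The lower bounds concern this averaging algorithm, not all algorithms. For a single prescribed profile, a gap between $I_k(x)$ and $C_k(x)$ may remain. We do not know whether the logarithmic correction in Lemma 1 is necessary.

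## Appendix

### Appendix A – Proof of Lemma 1

The case $t_m=0$ is trivial, so scale to $t_m=1$. Put

$$
\delta=\frac1{C+10},\qquad\ell=\ln\frac1\delta,\qquad B=C+4\ell+5.5.
$$

Since $4\ln t\le0.2t+8.5$ for all $t>0$, we have $\delta(B-4)\le1.2$ and $\delta B\le1.6$.

The output law $\mu$ of a capacity-achieving input satisfies $\sum_np_i(n)\ln(p_i(n)/\mu(n))\le C$ for every row $i$ [16, Theorem 4.5.1].

*Step 1. Embedding in an interval.* Divide $[0,1+\delta]$, from left to right, into ramp 1, plateau 1, ramp 2, plateau 2, and so on. Ramp $n$ has length $t_n-t_{n-1}$ and plateau $n$ has length $\delta\mu(n)$.

Let $y(\cdot)$ pass linearly from $y_{n-1}$ to $y_n$ on ramp $n$ and equal $y_n$ on plateau $n$. Extend it by constants to $\mathbb R$. This function is Lipschitz, and

$$
\|y(u)\|\le1,\qquad\|y(u)-y(u')\|^2\le|u-u'|.\tag{11}
$$

To see this, write $y(u)=\mathbb E\,y_{R(u)}$, where $R(u)$ rounds a position on ramp $n$ to $n-1$ or $n$ using one common uniform threshold. Then $R$ is nondecreasing and $\mathbb E\,t_{R(u)}$ is 1-Lipschitz, so Jensen's inequality gives (11).

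Let $P_i$ have density $f_i=p_i(n)/(\delta\mu(n))$ on plateau $n$ and zero elsewhere. Then $\sum_np_i(n)y_n=\int y\,dP_i$. Using $t\ln t\ge-1/e$,

$$
\int\ln^+f_i\,dP_i\le C+\ell+\delta/e.
$$

*Step 2. Mass at small scales.* For $0<r\le1$, define

$$
\lambda(r)=\delta r^\delta,\qquad\tau(r)=\frac{\delta\lambda(r)^2}{4r},\qquad\varepsilon_i(r)=P_i\{f_i>\tau(r)\}+\lambda(r).
$$

We have $\int_0^1\lambda\,dr/r=1$. Also, $f_i>\tau(r)$ means $(1-2\delta)\ln(1/r)<\ln(4f_i/\delta^3)$. Therefore

$$
\int_0^1\varepsilon_i(r)\frac{dr}r\le1+\frac{C+4\ell+1.5}{1-2\delta}\le B.\tag{12}
$$

Splitting according to whether $f_i>\tau(r)$ gives two estimates:

$$
P_i(J)\le\varepsilon_i(r)\quad\text{for every interval $J$ of length }2r/\delta,\tag{13}
$$

$$
\int\min\Big\{1,\frac{P_i([u-2r/\delta,\,u+2r/\delta])}{\lambda(r)}\Big\}dP_i(u)\le\varepsilon_i(r).\tag{14}
$$

In (13), the part with $f_i\le\tau$ contributes at most $2r\tau/\delta\le\lambda$. In (14), the part with $f_i(u)\le\tau$ contributes at most $(\tau/\lambda)(4r/\delta)=\lambda$, by Fubini's theorem.

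*Step 3. A weight common to all rows.* Define

$$
\omega(x,r)=\max_iP_i([x-r/\delta,x+r/\delta]),\qquad\Delta_ry(x)=y(x+r)-y(x-r),
$$

$$
\mathcal Q=\int_0^1\!\!\int_{\mathbb R}\big(\omega(x,r)+\lambda(r)\big)\|\Delta_ry(x)\|^2\,\frac{dx\,dr}{r^2}.
$$

For $i<i'$, we have $f_{i'}\le f_i$ up to the end of plateau $i$, and $f_i=0$ beyond it. Hence $P_i([a,\infty))$ is nondecreasing in $i$ for every $a$.

Suppose $b$ lies after plateau $n$ and before any later plateau. Then $P_n$ maximizes $P_i([a,b])$ for all $a$ at once. Later rows have smaller densities to the left of $b$, and earlier rows are supported to the left of $b$ and have smaller tails. If $b$ lies in plateau $n$, the same argument shows that $P_{n-1}$ or $P_n$ is a maximizer. If $b$ precedes all plateaus, the masses are zero. By (12) and (13),

$$
\int_0^1\max_iP_i([b-2r/\delta,b])\frac{dr}r
$$

is thus at most $B$ off the plateaus and at most $2B$ on them. The plateaus have total length $\delta$.

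By (11), $\|\Delta_ry(x)\|^2\le2r$. It vanishes outside $[-r,1+\delta+r]$, an interval of length less than 4. When $r\le\delta^2$ and $x$ is in this interval, the point $b=x+r/\delta$ lies in $[0,1+3\delta]$. Treating separately the $\omega$ term for $r\le\delta^2$, the $\omega$ term for $r>\delta^2$, and the $\lambda$ term, we obtain

$$
\mathcal Q/2\le(1+4\delta)B+8\ell+4\le B+8\ell+10.4.\tag{15}
$$

*Step 4. A reproducing formula of Calderón type.* Let $g(s)=\ln|(s+1)/(s-1)|$. Since $g/\pi$ is the Hilbert transform of $\mathbf 1_{[-1,1]}$, we have $\int g^2=2\pi^2$. Since $g(s)\le2/(s-1)$ for $s>1$,

$$
G:=\int_{|s|\le1/\delta}g^2\ge2\pi^2-\frac{8\delta}{1-\delta}\ge2\pi^2(1-\delta).
$$

Put $k=G^{-1}g\,\mathbf 1_{[-1/\delta,1/\delta]}$ and $\Phi(v)=v^{-1}\int_{v-1}^{v+1}k$. The function $k$ is odd, with $\int kg=1$ and $\|k\|_2^2=1/G$.

The function $\Phi$ is even, and $\Phi(v)=v^{-1}\int_{|v-1|}^{v+1}k\ge0$ for $v>0$. Exchanging integrals gives $\int\Phi=\int kg=1$. Moreover, $\Phi(v)=v^{-1}\int_0^v(k(s+1)-k(s-1))\,ds$. This averaging operator has $L^2$ norm 2 by Hardy's inequality [17], so $\|\Phi\|_2\le4/\sqrt G$.

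Let $Y(u,r)=\int\Phi(v)\,y(u+rv)\,dv$. Then $Y(u,0)=y(u)$, and

$$
\partial_rY(u,r)=\int k(s)\int_{s-1}^{s+1}y'(u+rv)\,dv\,ds=\frac1{r^2}\int k\Big(\frac{x-u}r\Big)\Delta_ry(x)\,dx.
$$

With $K_i(x,r)=\int k((x-u)/r)\,dP_i(u)$, it follows that

$$
\int y\,dP_i=\int Y(u,1)\,dP_i(u)-\int_0^1\!\!\int K_i(x,r)\,\Delta_ry(x)\,\frac{dx\,dr}{r^2}.\tag{16}
$$

*Step 5. Estimating the two terms.* We measure each term of (16) in the norm $(\sum_j\max_i|\cdot|^2)^{1/2}$. For every $u$,

$$
|Y^j(u,1)|\le|y_m^j|+\|\Phi\|_2\Big(\int_0^{1+\delta}|y^j|^2\Big)^{1/2}.
$$

So the first term has norm at most $1+4\sqrt{1.1/G}\le2$.

For the second term, Cauchy–Schwarz gives

$$
K_i(x,r)^2\le P_i([x-r/\delta,x+r/\delta])\int k\Big(\frac{x-u}r\Big)^2dP_i(u).
$$

Whenever $|x-u|\le r/\delta$, the first factor divided by $\omega+\lambda$ is at most the minimum in (14). Also, $\int k((x-u)/r)^2dx=r/G$. By (12) and (14), for every $i$,

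$$
\int_0^1\!\!\int\frac{K_i^2}{\omega+\lambda}\,\frac{dx\,dr}{r^2}\le\frac BG.
$$

Apply Cauchy–Schwarz with weight $\omega+\lambda$ to each coordinate of the second term. The resulting bound does not depend on $i$. Summing over coordinates and using (15), this term has norm at most

$$
\sqrt{\frac{B\mathcal Q}G}\le\frac1\pi\sqrt{(B+1.8)(B+8\ell+10.4)}\le\frac{C+8\ell+11.6}\pi.
$$

Finally, $11.6+2\pi<8\ln10\le8\ell$, so the two norms sum to at most $\kappa(C)$. ∎

### Appendix B – Proof of Theorem 1

Fix a round and write $w=w^q$. By (1), $w^{q+1}=w-\gamma(\nabla F(w)+\beta+\xi)$, where

$$
\beta=\frac1S\sum_{s,n}A_n\big(\nabla F_n(w_{n,s})-\nabla F(w)\big),\qquad\xi=\frac1S\sum_{s,n}A_n\big(g_{n,s}-\nabla F_n(w_{n,s})\big).
$$

Convexity in each coordinate gives $\|\sum_nA_nv_n\|^2\le\sum_n\|v_n\|^2$ for any vectors $v_n$. The steps contribute martingale differences to $\xi$. Hence $\xi$ has mean zero given the start of the round, and $\mathbb E\|\xi\|^2\le N\phi^2/S$. We split $\beta$ into three parts.

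*Pruning.* Let $y_n=\nabla F(m_n\odot w)-\nabla F(w)$ and $t_n=L^2\|w-m_n\odot w\|^2$. Since the masks are nested,

$$
\|y_n-y_{n'}\|^2\le L^2\|(m_n-m_{n'})\odot w\|^2=|t_n-t_{n'}|.
$$

Merge devices with equal ratios and sort the classes by ratio. Merging outputs does not increase capacity, and dilution gives the hypothesis of Lemma 1. Each coordinate of $\sum_nA_ny_n$ uses one row of the merged channel. Therefore

$$
\mathbb E\Big\|\sum_nA_ny_n\Big\|^2\le\kappa(\bar C_1)^2L^2D^2\rho.
$$

*Heterogeneity.* Let $d_n=\nabla F_n(w_{n,s})-\nabla F(w_{n,s})$. For any unit vector $u$,

$$
\Big\langle u,\sum_nA_nd_n\Big\rangle\le\zeta\sum_n\Big(\sum_j(u^j)^2p_{z_j}(n)^2\Big)^{1/2}\le\zeta e^{\bar C_2/2},
$$

because the numbers $(u^j)^2$ define an input law.

*Drift.* Averaging does not increase the largest deviation of a copy of weight $j$ from $w^j$. That deviation is thus at most $\eta\sum_s\max_n|g_{n,s}^j|$, so

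$$
\mathbb E\|w_{n,s}-m_n\odot w\|^2\le\gamma^2N\phi^2.\tag{17}
$$

The terms $\nabla F(w_{n,s})-\nabla F(m_n\odot w)$ therefore contribute at most $\gamma LN\phi$ in root mean square.

By Minkowski's inequality, $\mathbb E\|\beta\|^2$ is at most the last term of (5). Smoothness gives

$$
\mathbb EF(w^{q+1})\le\mathbb EF(w)-\gamma\,\mathbb E\langle\nabla F(w),\nabla F(w)+\beta\rangle+L\gamma^2\,\mathbb E\big(\|\nabla F(w)+\beta\|^2+\|\xi\|^2\big).
$$

Using $2\langle a,a+\beta\rangle=\|a\|^2+\|a+\beta\|^2-\|\beta\|^2$ and $L\gamma\le1/2$, we get

$$
\mathbb EF(w^{q+1})\le\mathbb EF(w)-\frac\gamma2\mathbb E\|\nabla F(w)\|^2+\frac\gamma2\mathbb E\|\beta\|^2+L\gamma^2\mathbb E\|\xi\|^2.
$$

Summing over $q$ proves (5). ∎

### Appendix C – Proof of Theorem 2

**Lemma 2:** Fix masks with an admissible profile, a point $w^\circ$ satisfying the inequality of Assumption 2, a symmetric matrix $H$ with $\|H\|\le L$, and vectors $d_n$ with $\|d_n\|\le\zeta$. Then $\mathcal F\ge\|\beta\|^2$, where

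$$
\beta=\sum_nA_n\big(H(m_n\odot w^\circ-w^\circ)+d_n\big).
$$

*Proof:* Let $R(w)=\frac12(w-w^\circ)^{\top}H(w-w^\circ)-\beta^\top w$. Then

$$
\nabla R(w^\circ)=-\beta,\qquad\sum_nA_n\big(\nabla R(m_n\odot w^\circ)+d_n\big)=0.\tag{18}
$$

We modify $R$ so that it is affine near each pruned model and has compact support.

Take a smooth $\psi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $0<\epsilon\le1$, the cutoff $\chi_{a,r}(w)=\psi(\epsilon\ln(\|w-a\|/r))$ has gradient $O(\epsilon/\|w-a\|)$ and Hessian $O(\epsilon/\|w-a\|^2)$.

At each distinct point $a=m_n\odot w^\circ$, multiply the quadratic term of the Taylor expansion of $R$ about $a$ by $\chi_{a,r}$. Choose $r$ so small that the affected balls are disjoint. Then multiply the whole function by $1-\chi_{0,r'}$, where the ball of radius $r'\ge1$ contains all these balls.

The quadratic term and its gradient are $O(\|w-a\|^2)$ and $O(\|w-a\|)$. For $\|w\|\ge1$, the function $R$ and its gradient are $O(\|w\|^2)$ and $O(\|w\|)$. By the product rule, the resulting function $\tilde R$ has Hessian norm at most $L+O(\epsilon)$.

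Given $\theta\in(0,1)$, choose $\epsilon$ so that $F=\theta\tilde R$ is $L$-smooth. Set $F_n(w)=F(w)+\theta d_n^\top w$, use exact gradients, and start at $w^\circ$. The gradients are bounded. By (17), for small $\eta$ each device stays in the region where its gradient is constant. By (1) and (18), the global model stays at $w^\circ$, where $\nabla F=-\theta\beta$. Let $\theta\to1$. ∎

Now choose $m$ such that $W=2m/\rho$ and all $mx_n$ are integers. Pair the $2m$ least important weights into blocks $0,\dots,m-1$, in increasing order of importance. Device $n$ prunes the blocks $l<mx_n$. Block $i$ is aggregated with $p_{i/m}$, which equals $p_z$ for all $z\in[i/m,(i+1)/m)$. Let $Z$ be uniform on $[0,1]$.

*Pruning term.* Let $d_n=0$, and let every entry of $w^\circ$ be $D/\sqrt W$. Assumption 2 holds with equality. Define the blocks

$$
H_{il}=\frac{L}{\pi(i-l)}\begin{pmatrix}0&-1\\1&0\end{pmatrix}\qquad(i\ne l),
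$$

and let all other entries of $H$ be zero. As a tensor product of two antisymmetric matrices, $H$ is symmetric. Hilbert's inequality [17] states that the matrix with off-diagonal entries $1/(i-l)$ and zero diagonal has norm at most $\pi$. Hence $\|H\|\le L$.

Each block of $w^\circ$ has norm $D\sqrt{\rho/m}$. Block $i$ of $\beta$ therefore has norm $(LD/\pi)\sqrt{\rho/m}\;s_i$, where

$$
s_i=\sum_{n:\,mx_n\le i}p_{i/m}(n)\sum_{l=0}^{mx_n-1}\frac1{i-l}\ge0.
$$

It follows that $\|\beta\|\ge(LD\sqrt\rho/\pi)\,m^{-1}\sum_is_i$. For $z>x_n$ and $i=\lfloor mz\rfloor$, the inner sum tends to $\ln(z/(z-x_n))$ as $m\to\infty$. By Fatou's lemma,

$$
\liminf_m\frac1m\sum_is_i\ge\mathbb E\ln\frac Z{Z-x_X}.
$$

Given $X=n$, the density of $Z$ is $f_n(z)=p_z(n)/\Pr(X=n)$. By dilution, it is nonincreasing on $[x_n,1]$. Its distribution function thus satisfies $G_n(z)\ge(z-x_n)f_n(z)$. Both $G_X(Z)$ and $Z$ are uniform, so

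$$
I_1(x)=\mathbb E\ln f_X(Z)\le\mathbb E\ln\frac{G_X(Z)}{Z-x_X}=\mathbb E\ln\frac Z{Z-x_X}.
$$

Lemma 2 gives the first bound in (7).

*Heterogeneity term.* Take $H=0$ and $w^\circ=0$. In the first coordinate of block $i$, give $d_n$ the entry $\zeta p_{i/m}(n)/\sqrt{m\,\mathbb Ep_Z(n)^2}$. Its other entries are zero, and $d_n=0$ if the denominator vanishes. Then $\|d_n\|\le\zeta$. The vector $\beta$ is supported on $m$ coordinates, so

$$
\|\beta\|\ge\frac1{\sqrt m}\sum_j\beta^j=\zeta\sum_n\sqrt{\mathbb Ep_Z(n)^2}=\zeta e^{I_2(x)/2}.
$$

This proves the second bound in (7).

For Remark 2, let $\bar d$ be the mean of the $d_n$, and use $(d_n-\bar d)/\sqrt2$ instead. These vectors sum to zero, and they have norm at most $\zeta$ because $\langle d_n,\bar d\rangle\ge0$. The bias becomes $(\beta-\bar d)/\sqrt2$, whose norm is at least $(\|\beta\|-\zeta)/\sqrt2$. ∎

### Appendix D – Proof of Theorem 3

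We use induction on the tree. For a single device, both informations are zero.

Consider a root with $b$ children and quorum $\Gamma$, an admissible profile, and any law of $Z$. The *entry level* of a child is the least $x_n$ below it. Number the children by increasing entry level. Let $Y$ be the child whose subtree contains $X$, and let $\alpha_j$ be the probability that exactly $j$ children hold level $Z$. Given $Z$, the variable $Y$ is uniform on those children.

Admissibility gives $\alpha_j=0$ for $j<\Gamma$. Conversely, for uniform $Z$, a choice of entry levels produces any such probability vector $\alpha$.

We also use a reparametrization. Suppose a child enters at $a<1$ and its input has a positive density on $[a,1]$. Apply the quantile function of that density to a maximizing profile of its subtree. This keeps the entry level $a$ and all quorums, and it attains the subtree's maximum for that input. It can be done independently for each child.

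*Order one.* Put $\mu_j=\Pr(Y=j)=\sum_{i\ge j}\alpha_i/i$. Since $\alpha_j=j(\mu_j-\mu_{j+1})$, the possible $\mu$ are exactly the nonincreasing probability vectors with $\mu_1=\dots=\mu_\Gamma$. By summation by parts, the conditional entropy of $Y$ given $Z$ is

$$
\sum_j\alpha_j\ln j=-\sum_j\mu_j\ln a_j.
$$

Given $Y=j$, the channel from $Z$ to $X$ is that of subtree $j$. The chain rule and the induction hypothesis give

$$
I(Z;X)=I(Z;Y)+I(Z;X\mid Y)\le\sum_j\mu_j\ln\frac{a_jU_j}{\mu_j}.\tag{19}
$$

As $\mu$ is nonincreasing, sorting the $U_j$ in decreasing order can only increase the right side.

Let $\bar U=(\prod_{j\le\Gamma}U_j)^{1/\Gamma}$. Since $\prod_{j\le\Gamma}a_j=\Gamma^{-\Gamma}$, the first $\Gamma$ terms sum to $\Gamma\mu_1\ln(\bar U/(\Gamma\mu_1))$. By concavity of the logarithm, (19) is at most $\ln(\bar U+\sum_{j>\Gamma}a_jU_j)=\ln U$.

For equality, take $Z$ uniform and let the children enter in decreasing order of $U_j$. Choose $\mu_j=\bar U/(\Gamma U)$ for $j\le\Gamma$ and $\mu_j=a_jU_j/U$ for $j>\Gamma$. This vector is positive, and it is nonincreasing because $a_j$ decreases and $a_{\Gamma+1}\le1/\Gamma$. Reparametrize subtree $j$ for the law of $Z$ given $Y=j$. Then $I_1(x)=\ln U$.

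*Order two.* Put $u_j=\mathbb E[\Pr(Y=j\mid Z)^2]=\sum_{i\ge j}\alpha_i/i^2$. The possible $u$ are exactly the nonnegative, nonincreasing vectors with $u_1=\dots=u_\Gamma$ and $\sum_j(2j-1)u_j=1$.

For $u_j>0$, tilt the law of $Z$ by $\Pr(Y=j\mid Z)^2/u_j$ and apply the induction hypothesis to subtree $j$. This gives

$$
\sum_n\sqrt{\mathbb Ep_Z(n)^2}\le\sum_j\sqrt{u_jV_j}.\tag{20}
$$

Again, sorting the $V_j$ can only increase the right side. Let $\bar V=(\Gamma^{-1}\sum_{j\le\Gamma}\sqrt{V_j})^2$. The first $\Gamma$ terms sum to $\sqrt{\Gamma^2u_1\bar V}$, and $\Gamma^2u_1+\sum_{j>\Gamma}(2j-1)u_j=1$. By Cauchy–Schwarz, (20) is at most $\sqrt V$.

Equality holds for $u_j=\bar V/(\Gamma^2V)$ when $j\le\Gamma$ and $u_j=V_j/((2j-1)^2V)$ when $j>\Gamma$. This vector is positive and nonincreasing. Taking $Z$ uniform and reparametrizing each subtree for its tilted law gives $I_2(x)=\ln V$. ∎

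### Appendix E – Proof of Theorem 5

We give the proof for $U$. The same argument applies to $V$, with $1/(2j-1)$ in place of $a_j$.

(a) Let the subtrees of the root have $N_1\ge\dots\ge N_b$ devices, and put $M_j=N_1+\dots+N_j$. Induction and rearrangement give $U\ge\sum_ja_jU^\star_{N_j}$. For $j\ge2$, we have $M_{j-1}\ge(j-1)N_j$, so

$$
U^\star_{M_j}-U^\star_{M_{j-1}}\le\sum_{i=(j-1)N_j+1}^{jN_j}a_i.
$$

If $N_j=1$, the right side is $a_j=a_jU_1^\star$. If $N_j\ge2$, then (10) bounds it by

$$
c\ln\frac j{j-1}\le\frac98\cdot\frac c{j-1/2}\le\frac98a_j\le a_jU^\star_{N_j}.
$$

The first inequality uses $\operatorname{artanh}t\le t/(1-t^2)$ at $t=1/(2j-1)\le1/3$. The last uses $U_2^\star\ge5/4$. Summing over $j$ gives $U_N^\star\le U$.

(b) For $0<\epsilon<1$, Hölder's inequality and $a_j\le1/j$ give

$$
\sum_ja_jN_j^\epsilon\le\Big(\sum_{j\ge1}j^{-1/(1-\epsilon)}\Big)^{1-\epsilon}N^\epsilon\le\frac{N^\epsilon}\epsilon
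$$

for any order of the children. The final bound also holds for $\epsilon=1$. By induction, $U\le\epsilon^{-h}N^\epsilon$. Taking $\epsilon=h/\ln N$ proves the upper bound.

For the lower bound, take constant fan-in $b=\lfloor N^{1/h}\rfloor\ge2$. Attach the remaining devices to any lowest server, which cannot decrease $U$. Then $U\ge(U_b^\star)^h$, where $U_b^\star\ge5/4$ and

$$
U_b^\star\ge\frac1e\sum_{j\le b}\frac1j\ge\frac{\ln(b+1)}e\ge\frac{\ln N}{eh}.
$$

The statement about the floor follows from (9). ∎
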